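# Identification from Both Ends: Exact Parameters for Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Sun, Jiang and Kong showed that one limit of a privacy profile, the tail constant $\mu_t$, decides whether an algorithm satisfies Gaussian differential privacy (GDP). Their criterion does not determine the values of $\mu$ for which the algorithm is $\mu$-GDP. In this paper, we sharpen it to criteria of the form "$\mu$-GDP holds if and only if $\mu$ is at least the tail constant and one explicit head constant". For arbitrary algorithms, we find the optimal parameter implied by a Gaussian-type bound on the tail. For an individual algorithm with a smooth profile, we give two-sided bounds that coincide under a simple shape condition. For discrete noise, we prove an exact criterion by a maximum principle. As applications, we obtain the optimal parameters of the scalar discrete Gaussian and Skellam mechanisms, the $\ell_2$ mechanism in every dimension, and the $n$-fold composition of $\epsilon$-DP algorithms. The discrete Gaussian result answers a question of Chen, Pandey and Awan.

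## 1 Introduction

Statistical agencies and machine learning practitioners increasingly publish a privacy parameter along with their results. This number governs both the protection promised to individuals and the noise added on their behalf, so any slack in it is paid for in accuracy. The promise is usually stated as follows.

**Definition 1.1** ([8]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbouring datasets $S,S'$ and all events $E$. The case $\delta=0$ is called $\epsilon$-DP.

The smallest valid $\delta$ at each $\epsilon\ge0$ defines the *privacy profile* $\delta_{\mathcal A}(\epsilon)$. Gaussian differential privacy [7] summarizes this curve by one number. An algorithm is $\mu$-GDP if testing between neighbouring datasets is at least as hard as testing $N(0,1)$ against $N(\mu,1)$. Squared parameters add under composition. We write $\mu^*$ for the smallest valid $\mu$, with $\mu^*=\infty$ if there is none.

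Liu, Sun, Jiang and Kong [14] asked how to recognize GDP from the profile. They proved that $\mu^*<\infty$ exactly when a tail constant $\mu_t$ is finite, and that $\mu^*\ge\mu_t$. To estimate $\mu^*$ itself, they searched numerically over a bounded range of $\epsilon$. Gomez et al. [10] later developed numerical GDP reporting for machine learning.

Recent exact results mostly concern the worst case over a class of algorithms. Riess et al. [17] found the best trade-off function implied by Rényi guarantees. Chen, Pandey and Awan [6] found the optimal conversion from $\rho$-zero-concentrated DP (zCDP) to GDP, which lies between $\sqrt{\pi\rho}$ and $\sqrt{8\rho}$. For individual mechanisms, $\mu^*$ has been calculated case by case, for instance for randomized response [14], logistic noise [6] and Laplace noise [19]. The discrete Gaussian mechanism [4], used in the 2020 U.S. Census, has been studied by numerical accounting [18], but a direct GDP guarantee for it is left open in [6].

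### 1.1 Outline

We pair the tail constant with a head constant, which measures a single test, and show when the larger of the two is the exact answer.

We first turn the limit criterion of [14] into a finite statement with an optimal conclusion (Theorem 3.2). It places no regularity assumption on the algorithm. We then bound the parameter of an individual algorithm from both sides and give a condition under which the bounds agree (Theorem 3.3). An example shows that some condition is needed.

Next, we treat discrete privacy loss. We prove exact criteria for a class of integer-valued noises (Theorem 4.1) and for compositions of $\epsilon$-DP algorithms (Theorem 4.2). We finish with applications. All longer proofs are in the appendix.

## 2 Privacy profiles and the symmetrized privacy loss

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put
$$p_\mu(\epsilon)=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big),\qquad q_\mu(\epsilon)=\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big),\qquad \delta_\mu=p_\mu-e^\epsilon q_\mu .$$
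We use three known facts.

* **(F1)** An algorithm is $\mu$-GDP if and only if $\delta_{\mathcal A}\le\delta_\mu$ on $[0,\infty)$ [7, Corollary 2.13].
* **(F2)** As $\epsilon\to\infty$, $\log\delta_\mu(\epsilon)\sim-\epsilon^2/(2\mu^2)$ [14, Lemma 3.1].
* **(F3)** Let $\ell_r(\epsilon)=r-(1-r)e^\epsilon$. If $\mathcal A$ is $(\epsilon_1,\delta_1)$-DP with $\delta_1<1$, then $\delta_{\mathcal A}\le\ell_r$ on $[0,\epsilon_1]$, where $r=(e^{\epsilon_1}+\delta_1)/(1+e^{\epsilon_1})$ [14, Theorem 2.1].

Randomized response that reports a bit correctly with probability $r\ge1/2$ has profile $\max\{\ell_r,0\}$ and $\mu^*=2\Phi^{-1}(r)$.

Every profile that tends to zero is the profile of a mutually absolutely continuous pair $(P,Q)$ with a symmetric trade-off function [7, Section 2]. Let $L=\log(dP/dQ)$. Symmetry means that
$$P(L\in dx)=e^{x/2}\nu(dx),\qquad Q(L\in dx)=e^{-x/2}\nu(dx)$$
for an even measure $\nu$, which we call the *symmetrized loss*. We also write $\nu$ for its density when there is one. For the Gaussian pair,
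$$\nu_\mu(x)=\mu^{-1}e^{-\mu^2/8}\varphi(x/\mu).$$

With $p(\epsilon)=P(L>\epsilon)$ and $q(\epsilon)=Q(L>\epsilon)$, we have
$$\delta_{\mathcal A}(\epsilon)=p(\epsilon)-e^\epsilon q(\epsilon)=\int_\epsilon^\infty e^xq(x)\,dx. \tag{1}$$
In particular, a smooth profile gives $\nu=e^{-\epsilon/2}(\delta_{\mathcal A}''-\delta_{\mathcal A}')$ on $(0,\infty)$.

Define the *gap* of an event $E$ as $\Phi^{-1}(P(E))-\Phi^{-1}(Q(E))$, and let $g(\epsilon)$ be the gap of $\{L>\epsilon\}$. Events of probability zero or one are assigned gap zero. The Neyman–Pearson lemma and the concavity of the Gaussian power curve give $\mu^*=\sup_{\epsilon\in\mathbb R}g(\epsilon)$.

**Definition 2.1** (Head and tail constants).
$$\mu_0=g(0),\qquad \mu_t=\limsup_{\epsilon\to\infty}\frac{\epsilon}{\sqrt{-2\log\delta_{\mathcal A}(\epsilon)}}.$$

The head constant is the gap of an attacker who guesses the more likely dataset. If $\nu$ has no atom at zero, then $p(0)+q(0)=1$, and hence
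$$p(0)=p_{\mu_0}(0),\qquad q(0)=q_{\mu_0}(0),\qquad \mu_0=2\Phi^{-1}\Big(\frac{1+\delta_{\mathcal A}(0)}2\Big)>0. \tag{2}$$

## 3 The exact identification of GDP algorithms

Our starting point is the identification theorem of Liu et al.

**Theorem 3.1** ([14, Theorems 3.2 and 3.3]). *An algorithm is GDP if and only if $\mu_t<\infty$. Moreover, $\mu^*\ge\mu_t$.*

The wording in [14] can be read as asserting that every $\mu\ge\mu_t$ is valid. Their proof and discussion give the version above, and the stronger reading fails for the Laplace mechanism, where $\mu_t=0$. We look for the term that is missing from that equivalence.

### 3.1 The optimal conclusion from a tail bound

**Theorem 3.2.** *Let $m>0$ and $\epsilon_t\ge b\ge0$. Let $D:[b,\infty)\to(0,\infty)$ be continuously differentiable with $D(b)\ge1$. Assume that $\log D(\epsilon)+\epsilon^2/(2m^2)$ is concave and is $o(\epsilon^2)$. Put*
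$$r=\min_{\epsilon\ge\epsilon_t}\frac{e^\epsilon+D(\epsilon)}{1+e^\epsilon}.$$
*The condition "$\delta_{\mathcal A}\le D$ on $[\epsilon_t,\infty)$" implies $\mu$-GDP if and only if*
$$\mu\ge\max\{m,\ 2\Phi^{-1}(r)\}.$$

Every algorithm with $\mu_t<m$ satisfies this condition for $D(\epsilon)=e^{-\epsilon^2/(2m^2)}$ and some $\epsilon_t$. Theorem 3.2 therefore contains the sufficiency half of Theorem 3.1, and replaces its unspecified parameter by the best possible one.

The theorem also settles the family $\sigma=A\epsilon^{-1}\sqrt{\log(B/\delta)}$, $B\ge1$, which serves as a running example in [14]. For the parameters used there, $D(\epsilon)=e^{-\epsilon^2}$. The tail constant is about $0.71$, and the optimal parameter is about $1.86$.

### 3.2 The parameter of an individual algorithm

No formula in $\mu_0$ and $\mu_t$ alone can give $\mu^*$ for all algorithms. Run an $m$-GDP Gaussian mechanism with probability $1-\eta$, run $\epsilon_0$-DP randomized response otherwise, and disclose the choice. Then $\mu_t=m$, and $\mu_0\to m$ as $\eta\to0$, uniformly in $\epsilon_0$. However, one event has $P(E)\ge\eta/2$ and $Q(E)\le e^{-\epsilon_0}$. Thus $\mu^*\to\infty$ as $\epsilon_0\to\infty$ with $\eta$ fixed.

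The obstruction is a bump in the middle of the loss distribution. The following key lemma gives a condition that excludes it.

**Lemma 3.1.** *Assume $\nu(\{0\})=0$, and let $\mu\ge\mu_0$ and $a\in[0,\infty)$. Suppose that $\nu$ has a density on $(0,\infty)$, apart from a possible atom at $a$. If $\nu(x)e^{x^2/(2\mu_0^2)}$ is nondecreasing on $(0,a)$ and $\nu(x)e^{x^2/(2\mu^2)}$ is nonincreasing on $(a,\infty)$, then $\mathcal A$ is $\mu$-GDP.*

To make this easy to check, we use a differentiated form of the ratio that defines $\mu_t$.

**Definition 3.1** (Local scale). If $\nu$ has a positive, continuously differentiable density on $\mathbb R$, put
$$s(\epsilon)=\sqrt{\frac{\epsilon}{-(\log\nu)'(\epsilon)}}\qquad(\epsilon>0),$$
with $s(\epsilon)=\infty$ when the denominator is not positive.

The local scale of $\delta_\mu$ is the constant $\mu$. Like $\mu_t$, it is computed without reference to $\Phi$.

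**Theorem 3.3.** *In the setting of Definition 3.1, the number $a=\inf\{\epsilon>0:s(\epsilon)\le\mu_0\}$ is finite, and*
$$\max\{\mu_0,\mu_t\}\ \le\ \mu^*\ \le\ \max\Big\{\mu_0,\ \sup_{\epsilon>a}s(\epsilon)\Big\}.$$
*Suppose further that $s$ has no interior peak, meaning that $s(y)\le\max\{s(x),s(z)\}$ whenever $x<y<z$. Then*
$$\mathcal A\text{ is }\mu\text{-GDP}\quad\Longleftrightarrow\quad\mu\ge\max\{\mu_0,\mu_t\}.$$
*In particular, $\mu^*=\mu_t$ if $s$ is nondecreasing, and $\mu^*=\mu_0$ if $s$ is nonincreasing.*

Under the shape condition, one value of the profile and one limit replace the numerical search in [14]. The resulting guarantee holds on all of $[0,\infty)$, so no post-processing is needed to cover an unchecked tail. See Appendices A.1–A.3 for the proofs.

## 4 Identification for discrete privacy loss

Lemma 3.1 allows only one positive atom, so it does not apply to most discrete mechanisms. We treat two classes of these.

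### 4.1 Additive noise

Let $X$ be integer-valued, with probabilities $f_k=f_{-k}>0$. Define its *curvatures* and *normal scores* by
$$\beta_k=\log\frac{f_k^2}{f_{k-1}f_{k+1}},\qquad z_k=\Phi^{-1}(\Pr[X\le k]).$$

**Theorem 4.1.** *Assume $\beta_0\ge\beta_1\ge\cdots\ge0$. For every integer $\Delta\ge1$, the pair $(X+\Delta,X)$ is $\mu$-GDP if and only if*
$$\mu\ge\mu_0=z_{\lfloor\Delta/2\rfloor}+z_{\lceil\Delta/2\rceil-1}.$$
*This value is increasing in $\Delta$ and is at most $2z_0\Delta$.*

The proof cuts the Gaussian line into cells of masses $f_k$ and shows that the cells narrow away from the origin. It is a discrete maximum principle, in the spirit of Caffarelli's contraction theorem [3]. Refining the lattice gives the continuous counterpart.

**Corollary 4.1.** *Let $X$ have density $e^{-V}$, where $V:\mathbb R\to\mathbb R$ is even and convex, and $V'$ exists and is concave on $(0,\infty)$. For every $\Delta>0$, the pair $(X+\Delta,X)$ has $\mu^*=2\Phi^{-1}(\Pr[X\le\Delta/2])$.*

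This includes the known Laplace and logistic values. It also covers Huber noise and the densities proportional to $e^{-|x|^\alpha}$ with $1\le\alpha\le2$.

### 4.2 Compositions of $\epsilon$-DP algorithms

**Theorem 4.2.** *Let $\epsilon_0>0$ and $B\sim\mathrm{Bin}\big(n,e^{\epsilon_0}/(1+e^{\epsilon_0})\big)$. Every adaptive composition of $n$ algorithms, each $\epsilon_0$-DP, is $\mu$-GDP if and only if*
$$\mu\ge\Phi^{-1}(\Pr[B>n/2])-\Phi^{-1}(\Pr[B<n/2]).$$

The majority vote is therefore the test that determines the parameter. The case $n=1$ is Theorem 5.1 of [14]. For $n=50$ and $\epsilon_0=0.2$, composing that theorem gives $1.771$, while the numerical search in [14] gives $1.420$. Theorem 4.2 is a closed form for the latter quantity. See Appendices A.4–A.6 for the proofs.

## 5 Applications

Throughout this section, the stated sensitivity is assumed to be attained by some neighbouring pair.

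### 5.1 The discrete Gaussian and Skellam mechanisms

Discrete Gaussian noise has $f_k\propto e^{-k^2/(2\sigma^2)}$, so all its curvatures equal $\sigma^{-2}$. Skellam noise [1] has $f_k=e^{-\lambda}I_k(\lambda)$, where $I_k$ is the modified Bessel function.

**Theorem 5.1.** *Theorem 4.1 applies to both noises. Adding independent copies of either noise to an integer vector query of $\ell_2$-sensitivity $\Delta$ is $C\Delta$-GDP, where*
$$C=2\Phi^{-1}\Big(\frac{1+f_0}{2}\Big).$$
*This parameter is optimal when $\Delta=1$. For the discrete Gaussian with $\sigma\ge1$, in every dimension,*
$$\frac\Delta\sigma\le\mu^*\le\Big(1+\frac1{20\sigma^2}\Big)\frac\Delta\sigma .$$

Converting the zCDP guarantee $\rho=\Delta^2/(2\sigma^2)$ by [6] gives at least $\sqrt{\pi/2}\,\Delta/\sigma$, an excess of about 25% however large $\sigma$ is. Our excess vanishes as $\sigma$ grows. At $\sigma=\Delta=1$, the conversion gives about $1.284$, whereas the exact parameter is about $1.046$.

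### 5.2 The $\ell_2$ mechanism

**Theorem 5.2.** *Let $d\ge1$, and let $X\in\mathbb R^d$ have density proportional to $e^{-\|x\|_2}$, as in [5]. Adding $X$ to a query of $\ell_2$-sensitivity $\eta>0$ has*
$$\mu^*=2\Phi^{-1}(\Pr[X_1\le\eta/2]).$$

Here $\mu_t=0$, so Theorem 3.1 gives no information about the size of the parameter. For $d=3$, the formula reads $\mu^*=-2\Phi^{-1}\big((4+\eta)e^{-\eta/2}/8\big)$.

### 5.3 Combining pure DP with GDP

The composition of an $\epsilon_0$-DP algorithm and an $m$-GDP algorithm is, at worst, randomized response together with an independent Gaussian mechanism [7]. Symmetrized losses convolve, so this pair has
$$\nu(x)\propto\cosh(\epsilon_0x/m^2)\,e^{-x^2/(2m^2)}.$$
Since $\tanh(y)/y$ decreases on $(0,\infty)$, the local scale is nonincreasing. With $r=e^{\epsilon_0}/(1+e^{\epsilon_0})$, Theorem 3.3 gives the optimal composition rule
$$\mu^*=2\Phi^{-1}\Big(r\,\Phi\Big(\frac m2+\frac{\epsilon_0}m\Big)+(1-r)\,\Phi\Big(\frac m2-\frac{\epsilon_0}m\Big)\Big).$$

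## 6 Conclusion and Future Work

Adding one head constant to the tail criterion yields the optimal GDP parameter for Gaussian-type tail bounds and for several classes of individual algorithms. Two questions remain. First, we have not proved a version of Theorem 3.3 for general lattice-valued losses, which would unify the discrete Gaussian and binomial cases. Second, for shifts in several coordinates, Theorem 5.1 confines the discrete Gaussian parameter to a narrow interval but does not determine it.

## A Appendix: Proofs

### A.1 Proof of Theorem 3.2

The function $(e^\epsilon+D(\epsilon))/(1+e^\epsilon)$ exceeds $1/2$ and is at least $1$ at $b$. It tends to $1$ from below at infinity. It therefore attains its minimum $r_0$ over $[b,\infty)$ at some $\epsilon_0>b$. Its minimum $r\in[r_0,1)$ over $[\epsilon_t,\infty)$ is attained at some $\epsilon_1\ge\epsilon_0$, where we choose $\epsilon_1=\epsilon_0$ if $\epsilon_t\le\epsilon_0$.

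*Sufficiency.* Let $\mu\ge\max\{m,2\Phi^{-1}(r)\}$. Using the midpoint test for the Gaussian pair, we get
$$\ell_{r_0}\le\ell_r\le\Phi(\mu/2)-e^\epsilon\Phi(-\mu/2)\le\delta_\mu .$$
By (F3), $\delta_{\mathcal A}\le\ell_r\le\delta_\mu$ on $[0,\epsilon_1]$.

Next, $D\ge\ell_{r_0}$ with equality at the interior point $\epsilon_0$. Hence $D(\epsilon_0)\le\delta_\mu(\epsilon_0)$ and
$$-D'(\epsilon_0)=(1-r_0)e^{\epsilon_0}\ge e^{\epsilon_0}q_\mu(\epsilon_0)=-\delta_\mu'(\epsilon_0)>0.$$
Thus $\log(D/\delta_\mu)$ has nonpositive value and slope at $\epsilon_0$. The function
$$e^{\epsilon^2/(2\mu^2)}\delta_\mu(\epsilon)=\int_0^\infty(1-e^{-y})\,e^{(\epsilon+y)/2}\,\nu_\mu(\epsilon+y)\,e^{\epsilon^2/(2\mu^2)}\,dy$$
is a positive mixture of exponentials in $\epsilon$, so it is log-convex. Since $\mu\ge m$, the function $\log(D/\delta_\mu)$ is concave. It follows that $D\le\delta_\mu$ on $[\epsilon_0,\infty)$, and so $\delta_{\mathcal A}\le\delta_\mu$ on $[\epsilon_1,\infty)$. Now apply (F1).

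*Necessity.* Randomized response with accuracy $r$ satisfies the condition, so $\mu\ge2\Phi^{-1}(r)$.

For $0<m'<m$, run an $m'$-GDP Gaussian mechanism with probability $\eta$, and output a fixed symbol otherwise. The profile is $\eta\delta_{m'}$. By (F2), $\delta_{m'}/D$ is bounded, so the condition holds for small $\eta>0$. The tail constant is $m'$, which forces $\mu\ge m'$. Let $m'\uparrow m$. ∎

### A.2 Proof of Lemma 3.1

We use a two-weight variant of the monotone l'Hospital rule [16]. Let $u_0,u_1$ be positive, continuous and integrable on $(0,\infty)$, with $u_0/u_1$ nonincreasing. Let $F$ be a finite measure with density $f$, apart from a possible atom at $a$. Say that $F$ *turns at $a$* if $f/u_0$ is nondecreasing on $(0,a)$ and $f/u_1$ is nonincreasing on $(a,\infty)$. A bar denotes the integral over $(x,\infty)$.

*Claim.* Suppose that $F$ turns at $a$. Then $H=\bar F-(f/u_0)\bar u_0$ is nonincreasing on $(0,a)$. Put $a'=\sup\{x\in(0,a):H(x)>0\}$, with $\sup\emptyset=0$. Then $\bar F/\bar u_0$ is nondecreasing on $(0,a')$, $\bar F/\bar u_1$ is nonincreasing on $(a',\infty)$, and $\bar u_0/\bar u_1$ is nonincreasing everywhere.

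To prove the claim, write $h=f/u_0$. For $x<y<a$,
$$H(x)-H(y)=\int_x^yhu_0-h(x)\bar u_0(x)+h(y)\bar u_0(y)\ge\big(h(y)-h(x)\big)\bar u_0(y)\ge0.$$
On $(0,a)$ we have $(\bar F/\bar u_0)'=u_0H/\bar u_0^2$ almost everywhere. So $\bar F/\bar u_0$ is nondecreasing on $(0,a')$ and nonincreasing on $(a',a)$.

On $(a,\infty)$ we have $\bar F\le(f/u_1)\bar u_1$, so the corresponding derivative formula shows that $\bar F/\bar u_1$ is nonincreasing. The same reasoning applies to $\bar u_0/\bar u_1$ on $(0,\infty)$. On $(a',a)$, the ratio $\bar F/\bar u_1$ is thus a product of two nonnegative nonincreasing functions. At $a$ it can only jump downward. This proves the claim.

Apply the claim to $F=e^{-x/2}\nu$, with $u_0=e^{-x/2}\nu_{\mu_0}$ and $u_1=e^{-x/2}\nu_\mu$. It shows that the density $e^xq$ turns at $a'$ with respect to the weights $e^xq_{\mu_0}$ and $e^xq_\mu$.

Apply the claim again to this triple. By (1), the barred functions are now $\delta_{\mathcal A}$, $\delta_{\mu_0}$ and $\delta_\mu$. If $a'>0$, then (2) gives
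$$H(0+)=\delta_{\mathcal A}(0)-\frac{q(0)}{q_{\mu_0}(0)}\,\delta_{\mu_0}(0)=0.$$
The new turning point is therefore zero, as it also is when $a'=0$. Hence $\delta_{\mathcal A}/\delta_\mu$ is nonincreasing on $[0,\infty)$. Its initial value is $\delta_{\mu_0}(0)/\delta_\mu(0)\le1$, and (F1) finishes the proof. ∎

### A.3 Proof of Theorem 3.3

We use a standard sign-change observation [13].

**(S)** If $h$ is continuous, not identically zero on $(\epsilon,\infty)$, and $\int_\epsilon^\infty e^{\pm x/2}h(x)\,dx=0$ for both signs, then $h$ changes sign at least twice there.

Indeed, $h$ must change sign. If it did so only at $x_0$, its integral against $\sinh((x-x_0)/2)$ would be nonzero.

By (2) and (S), the ratio $\nu/\nu_{\mu_0}$ is not strictly monotone on $(0,\infty)$. Its derivative has the sign of $s-\mu_0$. So $s\le\mu_0$ somewhere and $s\ge\mu_0$ somewhere. In particular, $a<\infty$.

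The lower bound follows from Theorem 3.1 and $\mu^*\ge g(0)$. For the upper bound, let $\mu$ be its right side, which we may assume is finite. Then $s>\mu_0$ on $(0,a)$ and $s\le\mu$ on $(a,\infty)$, so Lemma 3.1 applies.

If $s$ has no interior peak, it is eventually monotone and has a limit $s_\infty\in[0,\infty]$. For $m>s_\infty$, the ratio $\nu/\nu_m$ is eventually nonincreasing. Hence $\delta_{\mathcal A}=O(\delta_m)$, and (F2) gives $\mu_t\le m$. For $0<m<s_\infty$, the ratio is eventually nondecreasing and positive, which gives $\mu_t\ge m$. Thus $s_\infty=\mu_t$.

For each $y>a$ there is an $x<y$ with $s(x)\le\mu_0$. Letting $z\to\infty$ in the shape condition gives $s(y)\le\max\{\mu_0,\mu_t\}$. The two bounds therefore coincide. The last assertions follow from $\inf s\le\mu_0\le\sup s$ and $s_\infty=\mu_t$. ∎

### A.4 Proof of Theorem 4.1

**Lemma A.1.** *Let $V$ be even and convex, with $V'$ concave on $(0,\infty)$. For $h>0$, the function $V(x+h)+V(x-h)-2V(x)$ is nonnegative and nonincreasing in $x\ge0$.*

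*Proof.* Nonnegativity is convexity. For $x>h$, the derivative is nonpositive by concavity of $V'$. For $0<x<h$, the derivative is $V'(h+x)-V'(h-x)-2V'(x)$. This is nonpositive because a nonnegative concave function on $(0,\infty)$ is subadditive. ∎

Let $M(c,w)=\Phi(c+w/2)-\Phi(c-w/2)$. The curvature of three adjacent Gaussian cells of equal width $w$ is
$$\kappa(c,w)=\log\frac{M(c,w)^2}{M(c-w,w)\,M(c+w,w)}.$$

**Lemma A.2.** *We have $\kappa(c,w)\le w^2$. Moreover, $\kappa$ is nondecreasing in $c\ge0$ and strictly increasing in $w>0$.*

*Proof.* Put $\Lambda(c)=\log\int_{-w/2}^{w/2}e^{cu-u^2/2}\,du$, an even convex function. Then $M=\varphi(c)e^{\Lambda(c)}$, so
$$\kappa=w^2-\big[\Lambda(c+w)+\Lambda(c-w)-2\Lambda(c)\big].$$
By Lemma A.1, the first two assertions follow once $\Lambda'''(c)\le0$ for $c\ge0$. This is a case of the GHS inequality [9], and we include a proof.

Let $Z$ be a standard normal variable conditioned on $[c-w/2,c+w/2]$, with density $h$ and mean $m\ge0$. Then $\Lambda'''(c)=-\mathbb E(Z-m)^3$. Put $y_0=m-c+w/2$ and $k(y)=h(m+y)-h(m-y)$. We have $k\le0$ on $(0,y_0)$ because $m\ge0$. We have $k\ge0$ on $(y_0,\infty)$ because $h(m-y)=0$ there. Since $\int_0^\infty yk(y)\,dy=0$,
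$$\mathbb E(Z-m)^3=\int_0^\infty y(y^2-y_0^2)\,k(y)\,dy\ge0.$$

For the last assertion, let $\lambda_\pm(c)=\varphi(c\pm w/2)/M(c,w)$. The identity
$$1/\lambda_-(c)=\int_0^we^{-(c-w/2)u-u^2/2}\,du$$
shows that $\lambda_-$ is strictly increasing. Hence $\lambda_+(c)=\lambda_-(-c)$ is strictly decreasing. Differentiation gives
$$\partial_w\kappa=\lambda_+(c)+\lambda_-(c)-\Big[\tfrac32\lambda_+(c+w)-\tfrac12\lambda_-(c+w)+\tfrac32\lambda_-(c-w)-\tfrac12\lambda_+(c-w)\Big].$$
Replacing each argument in the bracket by $c$ strictly increases the bracket, to $\lambda_+(c)+\lambda_-(c)$. Therefore $\partial_w\kappa>0$. ∎

We now prove the theorem. Put $w_k=z_k-z_{k-1}$ and $c_k=(z_k+z_{k-1})/2$. Then $f_k=M(c_k,w_k)$, $w_{-k}=w_k$, and $0=c_0<c_1<\cdots$. We claim that
$$w_0\ge w_1\ge w_2\ge\cdots. \tag{3}$$

Suppose not, and let $i\ge0$ be the first index with $w_{i+1}>w_i$. Then $w_{i-1}\ge w_i$ as well, by symmetry if $i=0$. Both neighbours of cell $i$ are at least as wide as that cell, so $f_{i\pm1}\ge M(c_i\pm w_i,w_i)$. Hence
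$$\beta_i\le\kappa(c_i,w_i)\le w_i^2 .$$

*Case 1: there is a first $j>i$ with $w_{j+1}\le w_j$.* Then $w_j>w_i$, and neither neighbour of cell $j$ is wider than that cell. Lemma A.2 gives
$$\beta_j\ge\kappa(c_j,w_j)>\kappa(c_i,w_i)\ge\beta_i,$$
contrary to the hypothesis.

*Case 2: there is no such $j$.* Then $z_k\ge kw_{i+1}-O(1)$. Since $f_{k+1}\le e^{-z_k^2/2}$ for $k\ge0$, we get $-\log f_k\ge w_{i+1}^2k^2/2-O(k)$. On the other hand, summing $\beta_k\le\beta_i\le w_i^2$ twice over $k\ge i$ gives $-\log f_k\le w_i^2k^2/2+O(k)$. This contradicts $w_{i+1}>w_i$, and (3) follows.

Since all $\beta_k\ge0$, the likelihood ratio of $X+\Delta$ to $X$ is nondecreasing. Thus $\mu^*$ is the supremum of the gaps of the events $\{y>k\}$. Such a gap equals $z_k-z_{k-\Delta}$, a sum of $\Delta$ consecutive widths. By (3) and symmetry, it is largest at $k=\lfloor\Delta/2\rfloor$. The identity $z_{-j}=-z_{j-1}$ gives the stated formula.

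The maximal sum increases with $\Delta$ and is at most $\Delta w_0=2z_0\Delta$. Finally, $\beta_0>0$, since otherwise $f$ would be constant. So $f_k$ strictly decreases in $|k|$, and the maximizing event is $\{L>0\}$. ∎

### A.5 Proof of Corollary 4.1

For $h>0$, let $X_h$ have probabilities proportional to $e^{-V(kh)}$. By Lemma A.1, it satisfies the hypothesis of Theorem 4.1. By (3), its normal scores form a concave sequence for $k\ge0$.

As $h\to0$, Riemann sums show that $hX_h$ converges in law to $X$. Hence the odd function $T(x)=\Phi^{-1}(\Pr[X\le x])$ is concave on $[0,\infty)$. The likelihood ratio is monotone, so $\mu^*=\sup_x[T(x)-T(x-\Delta)]$. Since $T'$ is even and nonincreasing in $|x|$, the supremum is $2T(\Delta/2)$. ∎

### A.6 Proof of Theorem 4.2

We first need a monotonicity property of the gap. Comparing a density with Gaussians through convexity in $x^2$ is a classical idea; see, for example, [2].

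**Lemma A.3.** *Suppose that $\nu$ is a positive smooth density and $\log\nu(\sqrt x)$ is strictly convex on $[0,\infty)$. Then $g$ is even, and is strictly increasing on $[0,\infty)$.*

*Proof.* Evenness follows from $p(-\epsilon)=1-q(\epsilon)$. Since $p'=-e^{\epsilon/2}\nu$ and $q'=-e^{-\epsilon/2}\nu$, the derivative $g'$ has the sign of
$$h(\epsilon)=\tfrac12\big[\Phi^{-1}(q(\epsilon))^2-\Phi^{-1}(p(\epsilon))^2\big]-\epsilon .$$
We have $h(0)=0$. Suppose that $h(\epsilon)=0$ at some $\epsilon\ge0$, and put $\mu=g(\epsilon)>0$. Solving these two equations gives $p(\epsilon)=p_\mu(\epsilon)$ and $q(\epsilon)=q_\mu(\epsilon)$.

By (S), the function $\log(\nu/\nu_\mu)$ has two zeros in $(\epsilon,\infty)$. It is strictly convex in $x^2$, so $\nu(\epsilon)>\nu_\mu(\epsilon)$.

The quantity $h'+1$ is $\nu(\epsilon)$ times a function of $(\epsilon,p,q)$, and it equals $1$ for the Gaussian pair. Therefore $h'(\epsilon)=\nu(\epsilon)/\nu_\mu(\epsilon)-1>0$. Thus $h$ crosses upward at each of its nonnegative zeros, which forces $h>0$ on $(0,\infty)$. ∎

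*Reduction to a continuous family.* For each neighbouring pair, the composition is a post-processing of $n$ independent randomized responses [12]. The latter is itself an admissible composition. It therefore suffices to maximize the gap of $\{B\ge k\}$ over $1\le k\le n$.

For $|\theta|<(n+1)/2$, let $F_\theta$ be the distribution function with density proportional to $e^{\theta y}\cosh(y/2)^{-(n+1)}$. When $\theta=k-(n+1)/2$, this is the law of the logit of a $\mathrm{Beta}(k,n+1-k)$ variable. By the beta–binomial identity, the gap of $\{B\ge k\}$ is
$$W(\theta)=\Phi^{-1}(F_\theta(\epsilon_0))-\Phi^{-1}(F_\theta(-\epsilon_0)).$$
The function $W$ is even. If $W'\le0$ for $\theta>0$, the maximum occurs at $k=\lfloor n/2\rfloor+1$, which gives the theorem.

*The derivative.* Fix $\theta>0$, and consider the auxiliary pair $P=F_\theta$, $Q=F_{-\theta}$, with loss $L=2\theta y$. Its symmetrized loss is proportional to $\cosh(x/(4\theta))^{-(n+1)}$. Lemma A.3 applies, because $\tanh(y)/y$ strictly decreases on $(0,\infty)$.

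Cut the line at $\pm\epsilon_0$ into cells $J_-,J_0,J_+$. Put
$$p=P(J_+),\qquad q=P(J_-)=Q(J_+),\qquad K_i=\mathbb E_P[L\mathbf 1_{J_i}],\qquad K=K_-+K_0+K_+ .$$
Then $W=-\Phi^{-1}(p)-\Phi^{-1}(q)$. Tilting $P$ by $e^{tL}$ changes $\theta$ to $\theta(1+2t)$. At $t=0$, the derivatives of $p$ and $q$ are $K_+-pK$ and $K_--qK$. Writing $\psi(u)=u/\varphi(\Phi^{-1}(u))$, we obtain
$$2\theta W'(\theta)=[\psi(p)+\psi(q)]K_0-[\psi(1-p)-\psi(q)]K_+-[\psi(1-q)-\psi(p)]K_- . \tag{4}$$
All three brackets are positive, since $\psi$ is positive and increasing and $p+q<1$.

*Comparison with a Gaussian pair.* Let $\mu=\Phi^{-1}(p)-\Phi^{-1}(q)$. The pair $N(\pm\mu/2,1)$, cut at $\pm W/2$, has the same cell probabilities as $(P,Q)$. Denote its loss integrals by $K_i^G$. Tilting a Gaussian translates it, which leaves $-\Phi^{-1}(p)-\Phi^{-1}(q)$ unchanged. Hence the right side of (4) vanishes when each $K_i$ is replaced by $K_i^G$.

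Let $R(u)$ and $R_\mu(u)$ be the optimal powers at size $u$ for the two pairs. Both functions are concave, and they agree at $0$, $q$, $1-p$ and $1$. By Lemma A.3, $R\ge R_\mu$ on the two outer intervals and $R\le R_\mu$ on the middle one.

The numbers $K_+,K_0,K_-$ are the integrals of $R'\log R'$ over these three intervals, in order. The same holds for $K_i^G$ and $R_\mu$. We now use the majorization inequality [11]: if two concave functions $R_1\ge R_2$ agree at the ends of an interval, then $\int\phi(R_1')\ge\int\phi(R_2')$ on it for every convex $\phi$. With $\phi(x)=x\log x$, this gives
$$K_\pm\ge K_\pm^G,\qquad K_0\le K_0^G .$$
By (4), $W'(\theta)\le0$. ∎

### A.7 Proof of Theorem 5.1

The discrete Gaussian has constant positive curvature. For Skellam noise, the product formula [15] states that, for $k\ge0$ and $j\in\{0,1\}$,
$$I_{k-j}(\lambda)I_{k+j}(\lambda)=\sum_{m\ge k}\binom{2m}{m+k}\frac{(\lambda/2)^{2m}}{(m-j)!\,(m+j)!},$$
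with $1/(-1)!=0$. Thus $e^{-\beta_k}$ is the mean of $m/(m+1)$ under weights proportional to $\binom{2m}{m+k}(\lambda/2)^{2m}/(m!)^2$. In particular, $\beta_k>0$. Passing from $k$ to $k+1$ multiplies the weights by $(m-k)/(m+k+1)$, which increases with $m$. The mean therefore increases, so $\beta_k$ decreases.

For either noise, Theorem 4.1 shows that a coordinate shifted by $v_i$ is $2z_0|v_i|$-GDP, and $2z_0=C$. The GDP composition theorem gives $C\|v\|_2$. For a unit shift, Theorem 4.1 gives equality.

Now let $f$ be the product discrete Gaussian mass function. For an integer vector $v$,
$$f(k-v)^2/f(k)=e^{\|v\|_2^2/\sigma^2}f(k-2v),$$
so $\mathbb E_Q(dP/dQ)^2=e^{\|v\|_2^2/\sigma^2}$. A $\mu$-GDP pair is a post-processing of the Gaussian pair [7], so this expectation is at most $e^{\mu^2}$. This proves the lower bound.

For the upper bound, Poisson summation gives $\sum_ke^{-k^2/(2\sigma^2)}\ge\sigma\sqrt{2\pi}$. Let $m=\sigma^{-1}(1+1/(20\sigma^2))$. Since $\sigma\ge1$ and $1.05^3<24/20$,
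$$\sqrt{2\pi}\,\big(2\Phi(m/2)-1\big)\ge m-\frac{m^3}{24}\ge\frac1\sigma\ge\sqrt{2\pi}\,f_0 .$$
Hence $C\le m$. ∎

### A.8 Proof of Theorem 5.2

The stated value increases with $\eta$, so it suffices to treat a shift of length $\eta$. The event $\{L>0\}$ is a half-space, and the stated value is $\mu_0$. We apply Lemma 3.1 with $\mu=\mu_0$.

If $d=1$, then $\nu$ has a constant density on $(0,\eta)$, an atom at $\eta$, and no mass beyond. Take $a=\eta$.

Let $d\ge2$. Denote the sum of the distances to the two centres by $S$, and note that their difference is $L$. In prolate spheroidal coordinates, the volume element is proportional to
$$(S^2-L^2)\big[(S^2-\eta^2)(\eta^2-L^2)\big]^{(d-3)/2}\,dS\,dL,\qquad S>\eta>|L|.$$
The geometric mean of the two densities is proportional to $e^{-S/2}$. Integrating out $S$ gives
$$\nu(\epsilon)\propto(u+\gamma)\,u^{(d-3)/2},\qquad u=\eta^2-\epsilon^2>0,$$
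where $\gamma>0$ is the mean of $S^2-\eta^2$ under the weight $e^{-S/2}(S^2-\eta^2)^{(d-3)/2}$.

If $d\ge3$, then $\nu(\epsilon)e^{\epsilon^2/(2\mu_0^2)}$ is log-concave in $\epsilon^2$ on its support. It is therefore unimodal on $(0,\infty)$, and we take $a$ to be its mode.

If $d=2$, substituting $S=\eta\cosh t$ and integrating by parts gives
$$\gamma=2\eta\,\frac{\int_0^\infty\cosh t\;e^{-(\eta/2)\cosh t}\,dt}{\int_0^\infty e^{-(\eta/2)\cosh t}\,dt}\ge2\eta .$$
The mechanism is $\eta$-DP, so
$$\tfrac12e^{-\eta}\le(1+e^\eta)^{-1}\le\Phi(-\mu_0/2)\le\tfrac12e^{-\mu_0^2/8}.$$
Thus $\mu_0^2\le8\eta\le4\gamma$. The derivative of $\log\big(\nu(\epsilon)e^{\epsilon^2/(2\mu_0^2)}\big)$ with respect to $\epsilon^2$ is
$$\frac1{2\mu_0^2}+\frac1{2u}-\frac1{u+\gamma}\ \ge\ \frac1{8\gamma}+\frac1{2u}-\frac1{u+\gamma}\ \ge\ \frac{9/8-1}{u+\gamma}>0,$$
where the second inequality is Cauchy–Schwarz. Lemma 3.1 applies with $a=\eta$. ∎
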